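# Sparsification of Damped Additive Schwarz Methods for Scalar Problems: Three Colors and a Thin Overlap Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence estimates of the damped additive Schwarz method deteriorate when the number of subdomain colors grows or the overlap shrinks. We show that, for scalar problems, few colors and a small overlap can be obtained together by adapting the subdomains to the operator. For a diffusion operator in $H_0^1$ or a positive definite symmetric M-matrix, every overlapping decomposition can be replaced by a finer one with three colors, whose overlap occupies at most a fraction $\varepsilon$ of the domain. The new subdomains of one color are disjoint measurable sets, or disjoint sets of nodes. For the corresponding equations and two-obstacle problems, a step of the new method lowers the energy by at least $c\varepsilon$ times as much as a step of the original one. This holds from every feasible iterate, for all damping parameters whose sum is at most one at each point, and with any common coarse space. The constant $c$ is absolute: it does not depend on the dimension, the coefficients or the original number of colors. For linear finite elements with a scalar coefficient, it depends only on the dimension and the shape regularity. In $W^{1,s}$, $1<s<\infty$, the underlying decomposition estimate holds with $\lfloor s\rfloor+1$ colors and a constant of order $\varepsilon^{1-s}$. The power of $\varepsilon$ is optimal, and so is the number of colors in every dimension $d\ge\lfloor s\rfloor$. For M-matrices, two colors cost at most an additional squared logarithm of a local condition number, and this loss is attained by the planar Laplacian.

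**Keywords:** domain decomposition methods; damped additive Schwarz method; subdomain coloring; small overlap; high-contrast coefficients; variational inequalities

## 1. Introduction

Two quantities enter nearly every estimate for overlapping Schwarz methods: the number of colors of the subdomains and the constant of a stable decomposition (see [1] and the recent survey [2]). The first limits the damping, and the second reflects the overlap. For convex minimization, estimates of this type were obtained in [3]. Badea [4] made the dependence on the number of colors and on the damping parameters explicit for variational inequalities in $W^{1,s}$. Park [5] gave a convex theory which agrees with the classical one for linear problems. In these works the decomposition is given. Overlapping boxes in $\mathbb R^d$ use $2^d$ colors and, by Lebesgue's covering theorem [6], a cover of a cube by small open sets needs at least $d+1$.

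The price of a small overlap is known for coefficients of moderate variation. If the overlap occupies a fraction $\varepsilon$ of each subdomain, the two-level condition number is of order $1/\varepsilon$. The upper bound is due to Dryja and Widlund [7] and the lower bound to Brenner [8]. The upper bound is not uniform in the coefficient, because highly conducting inclusions may cross the overlap [9]. The usual remedy is to enlarge the coarse space [10,11]. Energy-minimizing partitions of unity have been used to build coarse spaces [12], and partitions depending on the matrix entries were proposed in [13]. In spectral graph theory, buffers of relative size $\varepsilon$ produce a factor $1/\varepsilon$ in Cheeger inequalities [14]. Those inequalities bound the weights of cuts, whereas a Schwarz method needs an estimate for all functions at once.

In this paper, we ask how many colors and how much overlap are really needed to achieve the convergence of a given damped additive Schwarz method. For scalar second-order problems, three colors suffice in every dimension and for every coefficient, at the cost of a constant factor. The overlap can at the same time be reduced to a fraction $\varepsilon$ of the domain, at the Dryja–Widlund price $1/\varepsilon$ and without enlarging the coarse space. We also prove matching lower bounds. We know of no earlier published result that reduces the number of colors or the overlap of an arbitrary decomposition with such a uniform loss.

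The number three has a simple explanation for the Laplacian. Three diagonally shifted tilings by open cubes leave uncovered a set of codimension three, and Hardy's inequality in $H^1$ holds around flat sets of codimension greater than two. For general coefficients, the interfaces must be placed according to the operator. We place them by minimizing an energy over maps into the two-dimensional skeleton of a simplex. The comparison argument is modeled on the universal energy bound of Hardt, Kinderlehrer and Lin for constrained minimizers [15], and uses random retractions in the manner of Federer and Fleming [16]. We combine it with integration over level sets, as in Maz'ya's capacitary inequalities [17], and with the logarithmic maximization behind Lozanovskii's factorization [18].

The paper is organized in four further sections. Section 2 compares two damped additive methods under an assumption on a partition of unity. Section 3 contains the main result, the construction of such a partition. Section 4 gives the consequences for Sobolev spaces, finite elements and M-matrices, and a procedure for finding the subdomains. Section 5 proves the lower bounds.

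## 2. General Convergence Result

Let $V$ be a reflexive Banach space of real functions on a set $X$ with a finite measure $\nu$. Pointwise statements are understood almost everywhere. For $\omega\subset X$, let $V(\omega)$ be the subspace of functions vanishing outside $\omega$. We consider a nonempty set
$$K=\{v\in V:\ \varphi\le v\le\psi\},$$
where the obstacles may be infinite, so that equations are included. We suppose that $K$ and the spaces $V(\omega)$ are closed. Let $F:V\to\mathbb R$ be Gâteaux differentiable, with
$$\alpha\|v-w\|^2\le\langle F'(v)-F'(w),v-w\rangle\le\beta\|v-w\|^2,\qquad v,w\in V,\tag{1}$$
where $0<\alpha\le\beta$. Its minimizer $u$ on $K$ is the solution of
$$u\in K:\quad\langle F'(u),v-u\rangle\ge0\quad\text{for all }v\in K.$$

We are given a cover $X=\Omega_1\cup\dots\cup\Omega_m$, and write $V_a=V(\Omega_a)$. A closed subspace $V_0\subset V$, possibly $\{0\}$, serves as a coarse space. Damping parameters $\varrho_0,\dots,\varrho_m\ge0$ are called *admissible* if
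$$\varrho_0+\sum_{a\ge1:\ x\in\Omega_a}\varrho_a\le1\quad\text{for }x\in X.\tag{2}$$

**Algorithm 1.** *Given $u^n\in K$, for $a=0,\dots,m$ let $w_a$ minimize $F(u^n+w)$ over $w\in V_a$ with $u^n+w\in K$. Set $u^{n+1}=T_1u^n:=u^n+\sum_{a=0}^m\varrho_aw_a$.*

The algorithm of [4] is the case without a coarse space, with one damping value for each color.

A *$k$-colored partition of unity* is a finite family of measurable functions $\chi_{ij}:X\to[0,1]$, $i=1,\dots,k$, $j\in I_i$, with sum one, such that:

- each set $\omega_{ij}=\{\chi_{ij}>0\}$ is contained in one of the sets $\Omega_a$;
- for each color $i$, the sets $\omega_{ij}$, $j\in I_i$, are pairwise disjoint.

**Algorithm 2.** *Given $u^n\in K$, compute in the same way the corrections $w_0\in V_0$ and $w_{ij}\in V(\omega_{ij})$. Set $u^{n+1}=T_2u^n:=u^n+\rho\,(w_0+\sum_{i,j}w_{ij})$, where $\rho>0$.*

The first assumption involves an exponent $1<s<\infty$ and a constant $\Gamma\ge1$.

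**Assumption 1.** *For all admissible parameters and all $w_a\in V_a$, $a=1,\dots,m$, the function $v=\sum_{a=1}^m\varrho_aw_a$ satisfies $\chi_{ij}v\in V$ and*
$$\sum_{i,j}\|\chi_{ij}v\|^s\le\Gamma\sum_{a=1}^m\varrho_a\|w_a\|^s.\tag{3}$$

The second is the strengthened convexity condition of [5].

**Assumption 2.** *Let $y\in K$, and choose one element $z_l$ in each of the spaces $V_0$ and $V(\omega_{ij})$, with $y+z_l\in K$. Then $y+\rho\sum_lz_l\in K$ and*
$$F\Big(y+\rho\sum_lz_l\Big)-F(y)\le\rho\sum_l\big(F(y+z_l)-F(y)\big).$$

**Theorem 1.** *Suppose that (1), Assumption 1 with $s=2$, and Assumption 2 hold. Then, for all admissible parameters and every $y\in K$,*
$$F(y)-F(T_2y)\ge\gamma\,\big(F(y)-F(T_1y)\big),\qquad\gamma=\frac{\rho\alpha}{2\beta\Gamma}.\tag{4}$$
*In particular, if $T_1$ reduces $F(\cdot)-F(u)$ by the factor $1-\lambda$ everywhere on $K$, the iterates of Algorithm 2 satisfy*
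$$\frac\alpha2\|u^n-u\|^2\le F(u^n)-F(u)\le(1-\gamma\lambda)^n\big(F(u^0)-F(u)\big).$$

**Proof.** Let $w_a$ be the corrections of Algorithm 1 at $y$, and put $G=-\sum_{a=0}^m\varrho_a\langle F'(y),w_a\rangle$. Convexity gives $F(y)-F(T_1y)\le G$. The optimality of $w_a$ gives $\langle F'(y+w_a),w_a\rangle\le0$. Hence, by (1),
$$\alpha\sum_{a=0}^m\varrho_a\|w_a\|^2\le G.$$

Let $v=\sum_{a\ge1}\varrho_aw_a$ and $t=\alpha/(\beta\Gamma)\le1$. By (2), the value of $y+t\chi_{ij}v$ at each point is a convex combination of the values of $y$ and the $y+w_a$. Thus $t\chi_{ij}v$ is a feasible correction in Algorithm 2, and so is $t\varrho_0w_0$. The actual corrections give no larger values of $F$. Assumption 2, (1) and (3) yield
$$\frac{F(T_2y)-F(y)}\rho\le-tG+\frac{\beta t^2}2\Big(\varrho_0^2\|w_0\|^2+\sum_{i,j}\|\chi_{ij}v\|^2\Big)\le-tG+\frac{\beta\Gamma t^2}{2\alpha}G=-\frac t2G.$$
This proves (4). The last assertion follows by induction and (1). □

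**Remark 1.** Assumption 1 also transfers the decomposition hypothesis of [4], for every $s$. Suppose that the original cover has $m_c$ colors, and that every $v\in V$ is a sum of functions $v_a\in V_a$, $a\ge1$, with $\sum\|v_a\|^s\le C_0^s\|v\|^s$. Taking $\varrho_a=1/m_c$ and $w_a=m_cv_a$ gives
$$\sum_{i,j}\|\chi_{ij}v\|^s\le\Gamma\big(C_0m_c^{(s-1)/s}\big)^s\|v\|^s.$$
This decomposition respects the obstacles, since $0\le\chi_{ij}\le1$. The product $C_0m_c^{(s-1)/s}$ is the one that already appears in the estimates of [4].

## 3. Decompositions with Few Colors and a Thin Overlap

We consider two cases.

**(N) Nodal case.** The set $X$ is finite, $\nu$ is the counting measure, $V=\mathbb R^X$, and
$$\|v\|^s=\sum_{e=\{x,y\}}c_e|v(x)-v(y)|^s+\sum_xb_x|v(x)|^s.\tag{5}$$
Here $c_e,b_x\ge0$ are any weights for which this is a norm. We write $\bar v_e=\max(|v(x)|,|v(y)|)$.

**(S) Sobolev case.** The set $X=\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $\nu$ is the Lebesgue measure, $V=W_0^{1,s}(\Omega)$, and
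$$\|v\|^s=\int_\Omega|\nabla v|_{\mathcal A}^s,\qquad|\zeta|_{\mathcal A}^2=\mathcal A(x)\zeta\cdot\zeta.$$
The matrix $\mathcal A$ is measurable, symmetric, bounded and uniformly positive definite. The sets $\Omega_a$ are open and overlapping, in the sense that there are Lipschitz functions $\theta_a\ge0$ with sum one and with $\theta_a=0$ on $\Omega\setminus\Omega_a$.

**Theorem 2.** *Let $1<s<\infty$ and $0<\varepsilon\le1$. There is a constant $C$, depending only on $s$, for which the following hold.*

*(i) In cases (N) and (S), for $k=\lfloor s\rfloor+1$, there is a $k$-colored partition of unity such that*
$$\nu\Big(\bigcup_{i\ge2}\bigcup_{j\in I_i}\omega_{ij}\Big)\le\varepsilon\,\nu(X)\tag{6}$$
*and Assumption 1 holds with $\Gamma=C\varepsilon^{1-s}$.*

*(ii) In case (N), let $k$ be an integer with $2\le k\le s$. Let $\kappa\ge1$ satisfy $\sum_ec_e\bar v_e^s\le\kappa\|v\|^s$ for all $v\in V_1\cup\dots\cup V_m$. Then there is a $k$-colored partition of unity satisfying (6) and Assumption 1 with*
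$$\Gamma=C\varepsilon^{1-k}\kappa^{1-k/s}(1+\ln\kappa)^k.$$

We need two lemmas. Let $\Sigma$ be the compact set of vectors $p\in[0,1]^m$ with $|p|_\infty=1$ and at most $k$ nonzero entries. Let $\xi$ be uniformly distributed in $[1,2]^m$, with expectation denoted by $\mathbb E$. For $q\in[0,1]^m$, let $\tau(q)$ be the $(k+1)$-th largest of the numbers $q_j/\xi_j$, or zero if $m\le k$. Define
$$Y(q)=(q-\tau(q)\xi)_+,\qquad Q(q)=Y(q)/|Y(q)|_\infty.$$
If $Y(q)\ne0$, then $Q(q)\in\Sigma$, and every zero entry of $q$ remains zero. Moreover, $Q(q)=q$ for $q\in\Sigma$. Since $|\tau(q)-\tau(q')|\le|q-q'|_\infty$, we have $|Y(q)-Y(q')|_\infty\le3|q-q'|_\infty$. Therefore
$$|Q(q)-Q(q')|_\infty\le\frac{6\,|q-q'|_\infty}{|Y(q)|_\infty}.\tag{7}$$

**Lemma 1.** *Suppose that $|q|_\infty\ge1/2$ and that $q$ has at most $l$ nonzero entries. Then, for $0<r<k$,*
$$\mathbb E\,|Y(q)|_\infty^{-r}\le(64l^2)^r\frac k{k-r}.$$

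**Proof.** Put $z_j=q_j/\xi_j$. Then $\max_jz_j\ge1/4$ and $|Y(q)|_\infty\ge\max_jz_j-\tau(q)$. If $|Y(q)|_\infty\le t\le1/8$, there are thus $k+1$ indices with $q_j\ge1/8$ whose values $z_j$ lie within $t$ of one another.

For a fixed set of such indices, the $z_j$ are independent and have densities at most $4/q_j\le32$. Conditioning on one of them, we bound the probability of this event by $(64t)^k$. There are at most $l^{k+1}\le l^{2k}$ sets of indices, so
$$\mathbb P\big(|Y(q)|_\infty\le t\big)\le(64l^2t)^k.$$
For $t>1/8$ this bound is trivial. Integrating it proves the lemma. □

The second lemma converts a weighted inequality into a bound on a measure. Let $\mathcal H$ be the convex set of bounded measurable functions $\mu\ge0$ such that
$$\int_X\mu|v|^s\,d\nu\le\|v\|^s\quad\text{for all }v\in V_1\cup\dots\cup V_m.$$

**Lemma 2.** *There is $\sigma\in\mathcal H$ such that every measurable set $Z$ with $(6/\varepsilon)\sigma1_Z\in\mathcal H$ satisfies $\nu(Z)\le\varepsilon\nu(X)$.*

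**Proof.** The set $\mathcal H$ contains a positive constant. We first check that $\int\ln\mu\,d\nu$ is bounded above on $\mathcal H$. In case (N), we have $\mu(x)\le\|1_{\{x\}}\|^s$. In case (S), let $D$ be the distance to $\partial\Omega$. Testing with the functions $\theta_aD$ bounds $\int\mu D^s$ uniformly. It remains to note that $\ln\mu\le\mu D^s-s\ln D$, where $\ln D$ is integrable.

Put $t=\varepsilon/3$, and choose $\sigma\in\mathcal H$ with $\int\ln\sigma\,d\nu$ within $t\nu(X)$ of the supremum. For $Z$ as in the statement, convexity shows that $(1-t+2\cdot1_Z)\sigma\in\mathcal H$. Since $3-t\ge3(1-t)$, it follows that
$$\nu(Z)\ln3+\nu(X)\ln(1-t)\le t\nu(X).$$
As $\ln(1-t)\ge-2t$, we get $\nu(Z)\le3t\nu(X)$. □

**Proof of Theorem 2.** Take $r=s$ for (i), and $r=k-(1+\ln\kappa)^{-1}$ for (ii). In both cases $1\le r\le s$ and $r<k$. For (i), the factor $\kappa^{1-r/s}$ below is read as one. Set
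$$M=\frac{k\,(768(k+1)^2)^s}{k-r},\quad C_1=2s(2\cdot3^s+1),\quad\delta=\frac\varepsilon{6C_1M},\quad\Lambda=M\delta^{-r}\kappa^{1-r/s}.$$
Then $\delta\le1/2$, $2sM\delta\le1/2$ and $C_1\delta\le\varepsilon/6$. Let $\sigma$ be given by Lemma 2.

We call a map $p:X\to\Sigma$ a *labeling* if $p_a=0$ outside $\Omega_a$ for every $a$. In case (S) we also require $p\in W^{1,s}(\Omega)^m$. Let $Z=Z(p)$ be the set where $p$ has at least two nonzero entries.

*Step 1. A minimizing labeling in case (N).* Write $g_e=|p(x)-p(y)|_\infty\le1$, and define
$$J(p)=\sum_ec_eg_e^r+\Lambda\sum_{x\in Z}\sigma(x),\qquad L(v)=\sum_ec_eg_e^r\bar v_e^s+\Lambda\sum_{x\in Z}\sigma(x)|v(x)|^s.$$
The labelings form a nonempty compact set and $J$ is lower semicontinuous, so it has a minimizer. We shall prove that every minimizer satisfies
$$L(v)\le C_1\delta\Lambda\|v\|^s\quad\text{for all }v\in V_1\cup\dots\cup V_m.\tag{8}$$

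Let $p$ be any labeling and $v\in V_a$. Replacing $v$ by $|v|$, we may assume $v\ge0$. Let $\mathbf e_a$ be the $a$-th unit vector. For $t>0$, put
$$\lambda_t=\min\Big(1,\frac{(v-t)_+}{\delta t}\Big),\qquad q^t=(1-\lambda_t)p+\lambda_t\mathbf e_a,\qquad p^t=Q(q^t).\tag{9}$$
At each point, $|q^t|_\infty\ge1/2$ and $q^t$ has at most $k+1$ nonzero entries. Since $\lambda_t$ vanishes outside $\Omega_a$, the map $p^t$ is almost surely a labeling. It equals $p$ where $v\le t$, and equals $\mathbf e_a$ where $v\ge(1+\delta)t$.

For an edge $e=\{x,y\}$, write
$$D_e=|v(x)-v(y)|,\qquad\ell_e(t)=|\lambda_t(x)-\lambda_t(y)|,\qquad U_e=\Big(\frac{\bar v_e-D_e}{1+\delta},\ \bar v_e\Big).$$
The contribution of $e$ to $J$ is unchanged if $t\ge\bar v_e$, and becomes zero if $t$ lies below $U_e$. For $t\in U_e$, we use $|q^t(x)-q^t(y)|_\infty\le g_e+\ell_e(t)$. By (7) and Lemma 1,
$$\mathbb E\,|p^t(x)-p^t(y)|_\infty^r\le M\big(g_e^r+\ell_e(t)^r\big).$$
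Consequently,
$$\begin{aligned}J(p)-\mathbb EJ(p^t)\ge{}&\sum_{e:\ \bar v_e>t}c_eg_e^r+\Lambda\sum_{x\in Z:\ v(x)>t}\sigma(x)\\&-M\sum_{e:\ t\in U_e}c_e\big(g_e^r+\ell_e(t)^r\big)-\Lambda\sum_{x:\ t<v(x)<(1+\delta)t}\sigma(x).\end{aligned}\tag{10}$$

We integrate (10) with respect to $d(t^s)=st^{s-1}dt$. The first two sums give $L(v)$. The last one gives at most $s\delta\Lambda\sum\sigma v^s\le s\delta\Lambda\|v\|^s$ in absolute value. For the third, note that $U_e$ has measure at most $s\bar v_e^{s-1}(D_e+\delta\bar v_e)$. There are two possibilities.

- If $D_e>\delta\bar v_e$, this measure is at most $2s\delta^{1-r}\bar v_e^{s-r}D_e^r$, and the integrand is at most $2$.
- If $D_e\le\delta\bar v_e$, it is at most $2s\delta\bar v_e^s$. Also $t\ge\bar v_e/3$ on $U_e$, so $\ell_e(t)\le3D_e/(\delta\bar v_e)$.

In either case,
$$\int_{U_e}\big(g_e^r+\ell_e(t)^r\big)\,d(t^s)\le2s\delta\,g_e^r\bar v_e^s+2s\,3^s\delta^{1-r}\bar v_e^{s-r}D_e^r.$$
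Hölder's inequality gives $\sum_ec_e\bar v_e^{s-r}D_e^r\le\kappa^{1-r/s}\|v\|^s$. Using $2sM\delta\le1/2$ and the definition of $\Lambda$, we obtain
$$\int_0^\infty\big(J(p)-\mathbb EJ(p^t)\big)\,d(t^s)\ge\frac12\big(L(v)-C_1\delta\Lambda\|v\|^s\big).\tag{11}$$
For a minimizer the left side is nonpositive, which proves (8).

*Step 2. A minimizing labeling in case (S).* Here $r=s$. Write $g(q)=\max_j|\nabla q_j|_{\mathcal A}$ for $q\in W^{1,s}(\Omega)^m$. Suppose that the values of $q$ lie in $[0,1]^m$ and satisfy the hypotheses of Lemma 1. We claim that, almost surely,
$$Q(q)\in W^{1,s}(\Omega)^m,\qquad g(Q(q))\le6g(q)/|Y(q)|_\infty.\tag{12}$$

Indeed, $\tau(q)$ is obtained from the functions $q_j/\xi_j$ by taking maxima and minima. Hence $|\nabla\tau(q)|_{\mathcal A}\le g(q)$ and $g(Y(q))\le3g(q)$. The bound in (12) therefore holds for the maps $Y(q)/(|Y(q)|_\infty+\eta)$, $\eta>0$. By Lemma 1 and Fubini's theorem, for almost every $\xi$ we have $Y(q)\ne0$ almost everywhere and $g(q)/|Y(q)|_\infty\in L^s$. Dominated convergence as $\eta\to0$ proves (12).

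Applying (12) to $q=\theta/|\theta|_\infty$ shows that labelings exist. Define
$$J(p)=\int_\Omega\big(g(p)^s+\Lambda\sigma1_Z\big),\qquad L(v)=\int_\Omega\big(g(p)^s+\Lambda\sigma1_Z\big)|v|^s.$$
A minimizing sequence has a subsequence $p_n$ converging weakly in $W^{1,s}$ and almost everywhere to a labeling $p$. The term $g(p)^s$ is convex in $\nabla p$, and $1_{Z(p)}\le\liminf1_{Z(p_n)}$. Thus $p$ is a minimizer.

Take a bounded $v\in V_a$ with $v\ge0$, and use the labelings (9). We have $g(q^t)\le g(p)+|\nabla\lambda_t|_{\mathcal A}$. Two Sobolev functions have the same gradient almost everywhere on the set where they agree. Minimality, (12) and Lemma 1 therefore give
$$\int_{\{v>t\}}\big(g(p)^s+\Lambda\sigma1_Z\big)\le\int_{\{t<v<(1+\delta)t\}}\Big(Mg(p)^s+M\frac{|\nabla v|_{\mathcal A}^s}{(\delta t)^s}+\Lambda\sigma\Big).$$
Integration with respect to $d(t^s)$ yields
$$L(v)\le sM\delta L(v)+sM\delta^{-s}\ln(1+\delta)\|v\|^s+s\delta\Lambda\|v\|^s\le\tfrac14L(v)+2s\delta\Lambda\|v\|^s.$$
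Since $L(v)$ is finite, (8) follows. For general $v\in V_a$, apply this to $\min(|v|,n)$ and let $n\to\infty$.

*Step 3. The colors.* In both cases, (8) implies $\int_Z\sigma|v|^s\,d\nu\le(\varepsilon/6)\|v\|^s$ on every $V_a$, $a\ge1$. Lemma 2 gives $\nu(Z)\le\varepsilon\nu(X)$.

We now use the barycentric construction familiar from dimension theory. For each nonempty $S\subset\{1,\dots,m\}$, put
$$\chi_S=\Big(\min_{a\in S}p_a-\max_{a\notin S}p_a\Big)_+,$$
where an empty maximum is zero. This is the length of the set of $t\in(0,1)$ for which $\{a:p_a>t\}=S$. Hence $\sum_S\chi_S=1$, and $\chi_S=0$ if $\#S>k$.

We give $\chi_S$ the color $\#S$. The sets $\{a:p_a>t\}$ are nested, so at most one function of each color is positive at any point. Furthermore, $\{\chi_S>0\}\subset\Omega_a$ for $a\in S$, and $\{\chi_S>0\}\subset Z$ if $\#S\ge2$. We have obtained a $k$-colored partition of unity satisfying (6).

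*Step 4. Stability.* Let $v=\sum_{a\ge1}\varrho_aw_a$. By (2) and Jensen's inequality,
$$|v|^s\le\sum_a\varrho_a|w_a|^s\ \text{ pointwise},\qquad\|v\|^s\le2^{s-1}\sum_a\varrho_a\|w_a\|^s.\tag{13}$$
For the second bound in case (N), note that the subdomains meeting an edge have total weight at most two. In case (S), use that $\nabla w_a=0$ almost everywhere outside $\Omega_a$. The first bound implies $L(v)\le\sum_a\varrho_aL(w_a)$.

In case (N), at most $2k$ of the functions $\chi_S$ are nonzero on an edge, and $|\chi_S(x)-\chi_S(y)|\le2g_e$. Also $g_e^s\le g_e^r$. In case (S), at most $k$ of their gradients are nonzero at almost every point, and $|\nabla\chi_S|_{\mathcal A}\le2g(p)$. Since $\sum_S\chi_S^s\le1$, the product rule gives in both cases
$$\sum_S\|\chi_Sv\|^s\le2^{s-1}\|v\|^s+4^sk\,L(v).\tag{14}$$

In case (S), we must also check that $\chi_Sv\in V$. This is clear for smooth $v$ with compact support. Writing $v=\sum\theta_av$ and using (8), we see that $L$ is bounded on the unit ball of $V$. The assertion then extends to all $v$ by (14) and density.

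Combining (8), (13) and (14), we get (3) with
$$\Gamma=4^{s-1}+4^skC_1\delta\Lambda\le C(k-r)^{-r}\varepsilon^{1-r}\kappa^{1-r/s}.$$
For $r=s$, this is (i). For the other choice of $r$, we have $\kappa^{(k-r)/s}\le e$, and (ii) follows. □

**Remark 2.** The theorem does not extend to all positive definite matrices. Take $X=\{0,\dots,m\}$, $\Omega_a=\{0,a\}$ and
$$\|v\|^2=\Big(v(0)-\sum_{a\ge1}v(a)\Big)^2+\eta\sum_xv(x)^2.$$
If $k<m$, there is an $a$ such that every new subdomain containing $a$ equals $\{a\}$. For $v=1_{\Omega_a}$, we then have $\sum\|\chi_{ij}v\|^2\ge1/k$, while $\|v\|^2=2\eta$. Thus $\Gamma\ge1/(2k\eta)$.

## 4. Damped Additive Schwarz Methods in Sobolev and Finite Element Spaces

We add a third case.

**(F) Finite element case.** The space $V$ consists of the continuous piecewise linear functions on a shape-regular simplicial mesh of $\Omega\subset\mathbb R^d$ which vanish on $\partial\Omega$. The set $X$ consists of the interior nodes, with the counting measure, and products are taken nodewise. The norm is $\|v\|^s=\int_\Omega\mathfrak a|\nabla v|^s$, where $\mathfrak a>0$ is any integrable scalar coefficient.

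On an element $T$ of diameter $h_T$, the integral of $\mathfrak a|\nabla v|^s$ is equivalent to
$$h_T^{-s}\Big(\int_T\mathfrak a\Big)\sum_{\{x,y\}\text{ edge of }T}|v(x)-v(y)|^s.$$
The norm is therefore equivalent to one of the form (5), in which the edges ending on $\partial\Omega$ supply the weights $b_x$. Hence Theorem 2 holds in case (F), with $C$ depending only on $s$, $d$ and the shape regularity.

We call $F$ *local* if it is an integral of a convex function of $(v,\nabla v)$, which may depend on $x$. In case (N), we mean a sum of convex functions of at most two nodal values each. The quadratic energy $\frac12\|v\|^2-\int fv\,d\nu$ is local and has $\alpha=\beta=1$.

**Corollary 1.** *Let $s=2$ and $0<\varepsilon\le1$. Take $\rho=1/4$, $1/7$ and $1/(3d+4)$ in cases (S), (N) and (F), respectively. There is a three-colored decomposition satisfying (6), depending only on the norm, the cover and $\varepsilon$, such that*
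$$F(y)-F(T_2y)\ge c\,\varepsilon\,\frac\alpha\beta\,\big(F(y)-F(T_1y)\big)\quad\text{for all }y\in K.$$
*This holds for every local $F$ satisfying (1), all obstacles, every coarse space and all admissible parameters. The constant $c>0$ is absolute in cases (S) and (N). In case (F), it depends only on $d$ and the shape regularity.*

**Proof.** Including the coarse correction, at most $4$, $7$ or $3(d+1)+1$ corrections act on a point, an edge or an element, respectively. Jensen's inequality, applied to each term of $F$, gives the inequality in Assumption 2. Feasibility follows pointwise in the same way. Now apply Theorems 1 and 2. □

**Remark 3.** In case (S) without a coarse space, the same proof allows $\rho=1/3$. Algorithm 2 is then the algorithm of [4] with three colors, on measurable subdomains covering $\Omega$ up to a null set. In the discrete cases, subdomains of one color share no node but may be neighbors, which explains the smaller values of $\rho$. This distinction cannot be removed in case (F). If the open stars of small subdomains of one color were disjoint, Lebesgue's theorem would again force $d+1$ colors.

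We next state the result for preconditioners. For an $N\times N$ positive definite matrix $A$ and an index set $\omega$, let $B_\omega=R_\omega^T(R_\omega AR_\omega^T)^{-1}R_\omega$, where $R_\omega$ is the restriction to $\omega$. The symbol $\preceq$ denotes the order of quadratic forms.

**Corollary 2.** *Let $A$ be symmetric positive definite with nonpositive off-diagonal entries. Let $\Omega_1,\dots,\Omega_m$ cover its indices, and let $0<\varepsilon\le1$. There is a three-colored decomposition satisfying (6), and hence $\sum\#\omega_{ij}\le(1+2\varepsilon)N$, with the following property. Let*
$$B=B_0+\sum_{a=1}^m\varrho_aB_{\Omega_a},\qquad B_0\succeq0,\quad\varrho_a\ge0,$$
*be positive definite and scaled so that $\lambda_{\max}(BA)=1$. Then $\widetilde B=B_0+\sum_{i,j}B_{\omega_{ij}}$ satisfies*
$$c\varepsilon B\preceq\widetilde B\preceq7A^{-1},\qquad\operatorname{cond}(\widetilde BA)\le\frac7{c\varepsilon}\operatorname{cond}(BA),$$
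*where $c>0$ is an absolute constant.*

**Proof.** The vector $A^{-1}\mathbf 1$ is positive. Symmetric diagonal scaling by this vector makes the row sums of $A$ positive and does not affect the assertion. We may thus assume that $v^TAv$ has the form (5), and apply Theorem 2(i).

The Rayleigh quotient of $BA$ at $1_{\{x\}}$ is at least $\sum_{a:\,x\in\Omega_a}\varrho_a$. So the parameters are admissible, with $\varrho_0=0$. Given a vector $f$, put $w_a=B_{\Omega_a}f$, $v=\sum\varrho_aw_a$ and $G=f^Tv=\sum\varrho_a\|w_a\|^2$. By the Cauchy–Schwarz inequality and (3),
$$G=\sum_{i,j}f^T(\chi_{ij}v)\le\Big(\sum_{i,j}f^TB_{\omega_{ij}}f\Big)^{1/2}(\Gamma G)^{1/2}.$$
Hence $B\preceq\Gamma\widetilde B$.

An edge meets at most six new subdomains. Thus $\|\sum z_{ij}\|^2\le6\sum\|z_{ij}\|^2$ for $z_{ij}\in V(\omega_{ij})$, which is equivalent to $\sum B_{\omega_{ij}}\preceq6A^{-1}$. Finally, $B_0\preceq B\preceq A^{-1}$. □

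**Remark 4.** Since $m$ does not enter the constants, the cover may consist of *all* sets of at most $l$ nodes. Take $\varepsilon=1$. For each such matrix and each $l$, we obtain one three-colored decomposition with subdomains of at most $l$ nodes. Up to an absolute constant, it is as good as every additive Schwarz method with subdomains of that size, whatever its overlap, coloring and damping, and with any common coarse space.

The nonconvex functional $J$ need not be minimized exactly. The next result bounds the number of local improvements needed, independently of the contrast. We do not claim that this construction is efficient in practice.

**Proposition 1.** *Consider case (N) with $s=2$ and $\#X=N$. Let $\sigma$ be the solution of the convex problem $\max_{\mu\in\mathcal H}\sum_x\ln\mu(x)$. Given $\sigma$, a randomized algorithm finds a partition as in Theorem 2(i), with a larger absolute constant. It solves one global linear system and, in expectation, at most $2N^6+1$ generalized eigenvalue problems on each $\Omega_a$.*

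**Proof.** Let $A$ be the matrix of (5). Put $A'=A+\operatorname{diag}\sigma$, $\phi=A'^{-1}\sqrt\sigma>0$ and $\|v\|_*^2=(\phi v)^TA'(\phi v)$. This norm has the form (5), with weights $c_e^*=c_e\phi(x)\phi(y)$ and $b_x^*=\phi(x)\sqrt{\sigma(x)}$. We have $\|\phi v\|\le\|v\|_*$ on $V$, and $\|v\|_*^2\le2\|\phi v\|^2$ on each $V_a$. Also $\sum(b_x^*)^2\le\phi^TA'\phi=\sum b_x^*$, so $\sum(b_x^*)^2\le N$.

The optimality of $\sigma$ gives $\sum_x\mu(x)/\sigma(x)\le N$ for $\mu\in\mathcal H$. Apply this to the largest multiple of $1_{\{x\}}$ in $\mathcal H$. We find $z$ in some $V_a$ with $z(x)=1$ and $\|z\|^2\le N\sigma(x)$, whence $z^TA'z\le2N\sigma(x)$. Since $A'^{-1}$ has nonnegative entries,
$$b_x^*\ge\sigma(x)(A'^{-1})_{xx}\ge\frac1{2N}.$$
Moreover, $\phi(x)z/\phi$ equals one at $x$ and has squared $*$-norm at most $2N^2$. By the Cauchy–Schwarz inequality, it cannot vanish on a simple path from $x$ whose edges have $c_e^*>2N^3$. Each connected component formed by such edges therefore lies in one $\Omega_a$. Assigning to it the vector $\mathbf e_a$ gives an initial labeling.

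We now use Step 1 above with $\|\cdot\|_*$, the weight $\sigma\phi^2$, and $\varepsilon/8$ in place of $\varepsilon$. The initial labeling has $J\le N^5$. For the current labeling, put
$$\mu(x)=\sum_{e\ni x}c_e^*g_e^2+\Lambda\sigma(x)\phi(x)^2\,1_Z(x),$$
so that $L(v)\le\sum\mu v^2\le2L(v)$. One eigenvalue problem on each subdomain decides whether
$$\sum_x\mu(x)v(x)^2\le4C_1\delta\Lambda\|v\|_*^2\quad\text{on every }V_a.$$
If this holds, we stop. Then $(6/\varepsilon)\sigma1_Z\in\mathcal H$, and Steps 3 and 4, with the norm comparisons above, give the partition.

Otherwise we obtain a violating $v\ge0$ with $\max v=1$. We draw $\xi$, draw $t\in(0,1)$ with density $2t$, and replace $p$ by $p^t$ if this lowers $J$. By (11), the expected decrease is at least $\frac12C_1\delta\Lambda\|v\|_*^2\ge1/(2N)$. Since $J\ge0$, the expected number of such rounds is at most $2N^6$. □

## 5. Optimality of the Results

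Let $\Omega=(0,1)^d$ and $\|v\|^s=\int_\Omega|\nabla v|^s$. We take for $V$ either the space (F) on a quasi-uniform mesh of maximal diameter $h$, or $W_0^{1,s}(\Omega)$, in which case we put $h=0$. In this section, $c,C>0$ depend only on $d$, $s$, $k$ and the mesh regularity.

**Theorem 3.** *There is $H_0=H_0(d)>0$ such that the following holds for $h=0$ and all sufficiently small $h>0$. Let $(\omega_j)$ be finitely many measurable subsets of $X$ of diameter at most $H_0$, with each point of $X$ in at most $k$ of them. Suppose that every $v\in V$ has a decomposition*
$$v=\sum_jv_j,\qquad v_j\in V(\omega_j),\qquad\sum_j\|v_j\|^s\le\Gamma_0\|v\|^s.\tag{15}$$

*(i) If $k\le d$, then $\Gamma_0\ge c\int_h^{H_0}t^{k-s-1}dt$. In particular, (15) is impossible in $W_0^{1,s}(\Omega)$ if $k\le\min(s,d)$.*

*(ii) If $h=0$ and the points lying in two or more sets form a set of measure at most $\varepsilon$, then $\Gamma_0\ge c\varepsilon^{1-s}$.*

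*(iii) If $h>0$ and $d=s=k=2$, then $\Gamma_0\ge c\ln^2(1/h)$.*

**Proof.** (i) Fix a closed $k$-simplex $\Delta\subset(1/3,2/3)^k$, with facets $\Delta_0,\dots,\Delta_k$. The facets have no common point. We can therefore choose $H_0\le1/24$ so that every subset of $\mathbb R^k$ of diameter at most $H_0$ is at distance greater than $3H_0$ from some facet. We take one $H_0$ for all $k\le d$, and suppose $h\le H_0$. To each $\omega_j$ we assign such a facet for its projection on the first $k$ coordinates.

Choose $v\in V$ with $v=1$ on $[1/4,3/4]^d$ and $\|v\|\le C$. Let $f_l$ be the sum of the $v_j$ in (15) assigned to $\Delta_l$, and put $f=(f_0,\dots,f_k)$. At most $k(d+1)$ of the gradients $\nabla v_j$ are nonzero at almost every point, so
$$\int_\Omega|\nabla f|^s\le C\Gamma_0.\tag{16}$$
At each point of $X$, one of the $k+1$ functions $f_l$ vanishes. Hence $\min_l|f_l|\le h|\nabla f|$ almost everywhere.

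Consider almost any slice on which the last $d-k$ coordinates are fixed in $[1/4,3/4]$. There $\sum f_l=1$ on $[1/4,3/4]^k$, and $f_l=0$ within distance $2H_0$ of $\Delta_l$. For $h<t<H_0$, let $\bar f(x)$ be the mean of $f$ over the $k$-dimensional ball $B(x,t)$.

The Knaster–Kuratowski–Mazurkiewicz theorem [19] implies that $k+1$ closed sets covering $\Delta$ have a common point if the $l$-th set misses $\Delta_l$ for every $l$. Apply it to the sets $\{\bar f_l\ge1/(k+1)\}$. We get a point $x_t$ at which all components of $\bar f$ equal $1/(k+1)$. Therefore
$$\frac1{k+1}\le|f-\bar f(x_t)|+h|\nabla f|\quad\text{on }B(x_t,t).$$
By Poincaré's inequality, the mean of $|\nabla f|$ over this ball is at least $c/t$.

The uncentered maximal function of $|\nabla f|$ is thus at least $c/t$ on a set of measure at least $ct^k$, for every $t\in(h,H_0)$. Its $s$-th power has integral at least $c\int_h^{H_0}t^{k-s-1}dt$. The maximal operator is bounded on $L^s(\mathbb R^k)$, so the same lower bound holds for $|\nabla f|^s$ on the slice. Integrating over the slices and using (16) proves (i).

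(ii) Make the same construction with a segment $\Delta$, so that $f=(f_0,f_1)$. Estimate (16) remains valid. In $[1/4,3/4]^d$, outside the overlap, $f_0$ takes only the values $0$ and $1$. Its gradient vanishes almost everywhere there. On almost every slice, $f_0$ passes from $0$ to $1$. Hölder's inequality gives
$$c\le\int_{[1/4,3/4]^d}|\nabla f_0|\le\varepsilon^{1-1/s}(C\Gamma_0)^{1/s}.$$

(iii) Apply Theorem 2(i), in case (F), to the cover $(\omega_j)$, with $\varepsilon=1$ and all local damping parameters equal to $1/2$. Group the resulting functions according to a set $\omega_j$ containing their nodal support. This gives a nodal partition of unity $(\vartheta_j)$, subordinate to $(\omega_j)$, with
$$\sum_j\|\vartheta_jz\|^2\le C\Gamma_0\|z\|^2\quad\text{for all }z\in V.$$
We construct $f$ as in (i), with $v_j=\vartheta_jv$. For $x\in\Delta$, the usual logarithmic cutoff gives $z\in V$ with $\|z\|^2\le C/\ln(1/h)$ and $z=1$ on all triangles meeting $B(x,\sqrt h)$. Hence
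$$\int_{B(x,\sqrt h)}|\nabla f|^2\le\frac{C\Gamma_0}{\ln(1/h)}.\tag{17}$$

We bound the left side from below at one point, by an argument of the kind used for Ginzburg–Landau vortices [20]. The map $f$ sends $\Delta$ into the plane $\{y_0+y_1+y_2=1\}$. Let $o=(1/3,1/3,1/3)$ and
$$E=\{x\in\Delta:\ |f(x)-o|\le1/6\}.$$
This compact set is at distance at least $2H_0$ from $\partial\Delta$. Since $|f-o|\ge1/3$ at the nodes, every triangle meeting $E$ carries energy at least $c$. The winding number of $f$ about $o$ along $\partial\Delta$ is $\pm1$. Indeed, the linear homotopy from $f$ to the barycentric coordinates has zero $l$-th component on $\Delta_l$.

For $x\in E$ and $0<t\le H_0/4$, call the annulus $\{t\le|y-x|\le4t\}$ *trivial* if it misses $E$ and $f$ has winding number zero on it. Suppose that every $x\in E$ had a trivial annulus, of inner radius $t_x$. Choose finitely many discs $B(x,t_x)$ covering $E$. Go through them in order of decreasing radius, and keep a disc if its center lies in no disc already kept.

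The doubles of the kept discs cover $E$. They are disjoint, because the centers belong to $E$ and the annuli miss $E$. The winding number vanishes on each of their boundaries, which contradicts the value $\pm1$ on $\partial\Delta$. Hence some $x_0\in E$ has no trivial annulus.

For $2h\le t\le H_0/4$, the energy of $f$ in $\{t/2\le|y-x_0|\le5t\}$ is then at least $c$. Either this set contains a triangle meeting $E$, or each circle about $x_0$ with radius in $[t,4t]$ is mapped to a curve of length at least $\pi/3$. The disc $B(x_0,\sqrt h)$ contains at least $c\ln(1/h)$ disjoint sets of this form. Comparison with (17) proves (iii). □

**Remark 5.** Take for $(\Omega_a)$ a fixed overlapping cover by boxes of diameter at most $H_0$. A Lipschitz partition of unity gives a stable decomposition for this cover, uniformly in $h$. By Remark 1, any $k$-colored partition satisfying Assumption 1 yields (15) with $\Gamma_0\le C\Gamma$. Friedrichs' inequality allows $\kappa=Ch^{-s}$ in Theorem 2(ii). For $\varepsilon=1$ and small $h>0$, the best constant $\Gamma$ therefore obeys the following bounds.

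| Number of colors | Upper bound (Theorem 2) | Lower bound (Theorem 3) |
|---|---|---|
| $2\le k<s$, $k\le d$ | $Ch^{k-s}\ln^k(1/h)$ | $ch^{k-s}$ |
| $k=s\le d$ | $C\ln^s(1/h)$ | $c\ln(1/h)$ |
| $k=s=d=2$ | $C\ln^2(1/h)$ | $c\ln^2(1/h)$ |
| $k=\lfloor s\rfloor+1$ | $C$ | – |

Thus, for $d\ge\lfloor s\rfloor$, the least number of colors for which small subdomains give a mesh-independent stable decomposition of $W_0^{1,s}$ is exactly $\lfloor s\rfloor+1$. By Theorem 3(ii), the factor $\varepsilon^{1-s}$ in Theorem 2(i) cannot be improved with any fixed number of colors.
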